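# Least-Change Diagonal Quasi-Newton Updates Lose Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-Cauchy update changes a diagonal Hessian approximation as little as possible subject to the weak secant equation. Leconte and Orban observed that such updates are often outperformed by a multiple of the identity, and asked why. We show that the least-change principle itself is defective. For every smooth, convex and nondegenerate measure of change, there is a strongly convex function of four variables with Lipschitz gradient on which the approximations are unbounded and the method does not converge linearly. This holds with a trust region, a Wolfe linesearch or an exact linesearch. For separable measures homogeneous of degree less than one, including the measure that defines BFGS, the iterates can converge to a nonstationary point. We also determine the worst-case complexity of the two original quasi-Cauchy updates on nonconvex, convex and strongly convex problems. Where the spectral update needs $O(N)$ gradients, the diagonal PSB update needs $\Theta(N^2)$ and the square-root update needs $\exp(\Theta(N))$. Andrei's update is exponentially slow on a two-variable lasso problem. A parameter-free modification restores the $O(N)$ bound.

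## 1 Introduction

We study methods with diagonal Hessian approximations for the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x):=f(x)+h(x), \tag{1}
$$

where $\nabla f$ is $L$-Lipschitz and $h$ is proper, lower semicontinuous, convex and separable. Bound constraints are included in $h$. Our main negative results already hold when $h=0$ and $f$ is strongly convex.

The indefinite proximal gradient method of Leconte and Orban (2023a) minimizes a diagonal model of (1) exactly inside a trust region. Its authors compare the spectral approximation, a multiple of the identity, with two diagonal quasi-Newton updates. The spectral approximation often performs best. They ask for an explanation, and suggest looking for new quasi-Cauchy updates. Their theory assumes bounded approximations, and so cannot tell the updates apart.

We address both questions from the worst-case viewpoint. Theorem 1 shows that *every* least-change diagonal update loses linear convergence on some strongly convex problem. Thus no new measure of change can recover the guarantee of the spectral update. Theorems 2 and 3 quantify the loss in terms of the degree of homogeneity $r$ of the measure. The worst-case numbers of gradient evaluations needed to reach accuracy $\epsilon$ are as follows.

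| Update | Nonconvex | Convex | $\mu$-strongly convex |
|---|---|---|---|
| Spectral | $O(\epsilon^{-2})$ | $O(\epsilon^{-1})$ | $O(\mu^{-1}\log\epsilon^{-1})$ |
| Diagonal PSB ($r=2$) | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-2})$ | $\Theta(\mu^{-2}\log^2\epsilon^{-1})$ |
| Square root ($r=1$) | $\exp\Theta(\epsilon^{-2})$ | $\exp\Theta(\epsilon^{-1})$ | $\epsilon^{-\Theta(1/\mu)}$ |
| Any $r<1$, e.g., the BFGS measure | $\infty$ | $\infty$ | $\infty$ |

The mechanism is the following. Suppose that one entry $R$ of the approximation $D$ is far too large, and that the corresponding component of the step $s$ is of order $R^{-1/2}\|s\|$. That entry contributes only $O(\|s\|^2)$ to $s^TDs$, so the weak secant equation cannot detect the error. We construct a cycle of four steps that preserves this situation, restores the other entries, and increases $R$. The spectral update is immune because it overwrites every entry.

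### Related research

The weak secant equation is due to Dennis and Wolkowicz (1993). Nazareth (1995) and Zhu et al. (1999) use it to define quasi-Cauchy methods, and the latter derive the diagonal PSB and square-root updates. Andrei (2018, 2019) and Leong et al. (2021) consider other variational principles. The convergence rates that we know for such methods rely on bounds on the approximations, either assumed or enforced. Li and Yuan (2026) analyze a different family, based on coordinatewise secant ratios.

Our results contrast with the theory of the full BFGS update. That update corrects its own large eigenvalues, and converges linearly on strongly convex functions with a Wolfe linesearch (Byrd and Nocedal, 1989).

Powell (1984) proves convergence of trust-region methods when the model Hessians grow linearly, and Powell (2010) anticipates exponential complexity in that case. Leconte and Orban (2023b) obtain the sharp bound $\epsilon^{-2/(1-p)}$ under growth $k^p$ with $p<1$, and Diouane et al. (2024) also treat $p=1$. In their lower bounds, the growing matrices are prescribed. Here, the update itself must generate them, on a strongly convex objective. Our Lemma 3 is a version of the standard argument in those works.

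Prescribing a cyclic trajectory and then interpolating an objective is a known way to construct counterexamples. See Dai (2002) and Mascarenhas (2004) for BFGS on nonconvex functions, and Liu et al. (2026) for DFP. Those constructions are tailored to particular formulae. Ours uses a single cycle whose squared steps span the space of diagonals, which lets us steer any least-change update.

### Notation

$\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbf 1$ is the vector of ones, and $s^2$ is the componentwise square of $s$. We write $D=\operatorname{diag}(d)$, $E=\operatorname{diag}(e)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. For $r>0$, we set $\Sigma_r(k):=\sum_{l=1}^k l^{-1/r}$.

## 2 Background

The following algorithm is the variant iTRDH of Leconte and Orban (2023a).

**Algorithm 1.** Fix $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1<\gamma_3\le\gamma_4$, $\Delta_0>0$, $x_0\in\operatorname{dom}h$ and $D_0=I$. For $k=0,1,\dots$:

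1. Let $s_k$ minimize $g_k^Ts+\frac12s^TD_ks+h(x_k+s)$ over $\|s\|_\infty\le\Delta_k$. Let $\mathrm{pred}_k$ be the decrease of this model from $s=0$.
2. Set $\rho_k=(F(x_k)-F(x_k+s_k))/\mathrm{pred}_k$.
3. If $\rho_k\ge\eta_1$, the iteration is *successful*: set $x_{k+1}=x_k+s_k$ and update $D_k$ using $(s_k,y_k)$. Otherwise, keep $x_k$ and $D_k$.
4. Choose $\Delta_{k+1}/\Delta_k$ in $[\gamma_3,\gamma_4]$ if $\rho_k\ge\eta_2$, in $[\gamma_2,1]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1,\gamma_2]$ otherwise.

We use a criticality measure that does not depend on $D_k$, namely

$$
\xi(x):=h(x)-\min_{\|s\|_\infty\le1}\{\nabla f(x)^Ts+h(x+s)\}.
$$

When $h=0$, it equals $\|\nabla f(x)\|_1$. In that case we also consider the iteration

$$
x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kD_k^{-1}g_k,\qquad D_0=I, \tag{2}
$$

with either *unit steps*, $\alpha_k=1$, or an *exact linesearch*.

We need one interpolation result. The version for finite sets appears in Taylor et al. (2017).

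**Proposition 1** (Azagra et al., 2018). *Let $A\subseteq\mathbb R^n$ be nonempty, and let $\phi:A\to\mathbb R$, $p:A\to\mathbb R^n$ and $M>0$ satisfy*

$$
\phi(z')-\phi(z)-p(z)^T(z'-z)\ge\tfrac1{2M}\|p(z')-p(z)\|^2\qquad(z,z'\in A).
$$

*Then $\phi$ extends to a convex function on $\mathbb R^n$ whose gradient is $M$-Lipschitz and equals $p$ on $A$.*

## 3 Least-change diagonal updates

### 3.1 Definition and examples

**Definition 1.** Let $\mathcal P=(0,\infty)^n$. A *measure of change* is a $C^\infty$ function $\Psi(e,d)$ on $\mathcal P\times\mathcal P$, strictly convex in $e$, such that $\nabla_1\Psi(d,d)=0$ and $\nabla_1^2\Psi(d,d)\succ0$ for all $d$. Here $\nabla_1$ denotes differentiation in $e$. A *least-change update* is any rule that returns the solution $d^+$ of

$$
\underset{e\in\mathcal P}{\text{minimize}}\ \ \Psi(e,d)\quad\text{subject to}\quad s^TEs=s^Ty \tag{3}
$$

whenever $d\in\mathcal P$ and that solution exists.

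The rule is arbitrary in all other cases. By strict convexity, a feasible $d^+\in\mathcal P$ is the solution of (3) if and only if

$$
\nabla_1\Psi(d^+,d)=\lambda s^2\quad\text{for some }\lambda\in\mathbb R. \tag{4}
$$

**Definition 2.** A measure of change has *degree* $r\in\mathbb R$ if $\Psi(e,d)=\sum_l d_l^r\psi(e_l/d_l)$ for some function $\psi$. We normalize $\psi''(1)=1$.

**Example 1.** For $1\le r\le2$, the measure $\frac2{r^2}\|E^{r/2}-D^{r/2}\|_F^2$ has degree $r$, with $\psi(t)=\frac2{r^2}(t^{r/2}-1)^2$. We call the resulting update $\mathrm Q_r$.

If $r<2$, then $\psi'(0+)=-\infty$, so (3) has a solution whenever $s^Ty>0$. Otherwise the update is skipped. For $r=2$, we allow indefinite approximations and set

$$
d^+=d+\frac{s^Ty-s^TDs}{\|s^2\|^2}\,s^2. \tag{5}
$$

The updates $\mathrm Q_2$ and $\mathrm Q_1$ are the diagonal PSB and square-root updates of Zhu et al. (1999).

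**Example 2.** Measures of degree zero are invariant under rescaling of the variables. One is the weighted norm $\frac12\|D^{-1}E-I\|_F^2$. Another is $\operatorname{tr}(D^{-1}E)-\log\det(D^{-1}E)$, whose minimization over full matrices under the full secant equation yields BFGS (Fletcher, 1991).

We also consider two updates outside Definition 1. The *spectral update* of Barzilai and Borwein (1988) is $d^+=(s^Ty/s^Ts)\mathbf 1$. The update of Andrei (2019) is (5) applied to $d-\mathbf 1$ in place of $d$.

### 3.2 Properties

**Proposition 2.** *After $j$ updates from $D_0=I$, the norm of the approximation is $O(1)$ for the spectral update, $O((1+j)^{1/r})$ for $\mathrm Q_r$, and $O(1+j)$ for Andrei's update. The constants depend only on $n$, $L$ and $r$.*

*Proof.* The inequality $|s^Ty|\le L\|s\|^2$ settles the spectral case.

In (5), $d^+$ is the orthogonal sum of the projection of $d$ onto $(s^2)^\perp$ and a vector of norm $|s^Ty|/\|s^2\|\le\sqrt nL$. Hence $\|d^+\|^2\le\|d\|^2+nL^2$. For Andrei's update, the same observation gives $\|d^+\|\le\|d\|+\sqrt n(1+L)$.

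Let $1\le r<2$. Multiplying the $l$th component of (4) by $d_l^+$ gives

$$
2(d_l^+)^{r/2}\big((d_l^+)^{r/2}-d_l^{r/2}\big)=r\lambda s_l^2d_l^+. \tag{6}
$$

If $\lambda\le0$, no entry increases. If $\lambda>0$, (6) implies $(d_l^+)^r-d_l^r\le r\lambda s_l^2d_l^+$. At an index where $|s_l|=\|s\|_\infty$, the constraint in (3) gives $d_l^+\le nL$. By (6), $r\lambda\|s\|_\infty^2\le2(nL)^{r-1}$. Therefore $\sum_ld_l^r$ increases by at most $r\lambda s^Ty\le2(nL)^r$. ∎

## 4 Loss of linear convergence

In this section, $h=0$ and $n=4$, and we write $x=(t,z)\in\mathbb R\times\mathbb R^3$. We fix a least-change update and one of the two steplength rules in (2). The objective will have the form

$$
f(t,z)=\tfrac12\mu t^2+\phi(z). \tag{7}
$$

### 4.1 A cycle of four steps

Let $q_0,q_1,q_2$ be an orthonormal basis of $\mathbb R^3$ with $q_0=\mathbf 1/\sqrt3$. For $0<\delta\le1/4$, define

$$
\begin{aligned}
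\bar v_0&=q_0+\delta q_1, & \bar z_0&=\tfrac12(-q_0-\delta q_1-2\delta q_2),\\
\bar v_1&=-q_0+2\delta q_2, & \bar z_1&=\tfrac12(q_0+\delta q_1-2\delta q_2),\\
\bar v_2&=q_0-\delta q_1, & \bar z_2&=\tfrac12(-q_0+\delta q_1+2\delta q_2),\\
\bar v_3&=-q_0-2\delta q_2, & \bar z_3&=\tfrac12(q_0-\delta q_1+2\delta q_2),
\end{aligned}
$$

and $\bar u_i=(1,\bar v_i)$. With indices taken modulo four, direct computation gives $\bar z_{i+1}=\bar z_i+\bar v_i$, $\bar u_i^T\bar u_{i+1}=0$, and

$$
-\bar v_i^T\bar z_i=\tfrac12\|\bar v_i\|^2\ge\tfrac12(1+\delta^2),\qquad -\bar v_i^T\bar z_l\le\tfrac12\quad(l\ne i). \tag{8}
$$

**Lemma 1.** *The vectors $\bar u_0^2,\dots,\bar u_3^2$ form a basis of $\mathbb R^4$.*

*Proof.* Suppose that $\sum_i\ell_i\bar u_i^2=0$. The first component and the sum of the other three give

$$
\textstyle\sum_i\ell_i=0,\qquad(\ell_0+\ell_2)(1+\delta^2)+(\ell_1+\ell_3)(1+4\delta^2)=0.
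$$

Thus $\ell_2=-\ell_0$ and $\ell_3=-\ell_1$. The vectors $\bar v_0^2-\bar v_2^2=4\delta q_1/\sqrt3$ and $\bar v_1^2-\bar v_3^2=-8\delta q_2/\sqrt3$ are independent, so all $\ell_i$ vanish. ∎

Let $T_R=\operatorname{diag}(R,1,1,1)$. For $R\ge1$ and $\sigma>0$, we say that iteration $k$ is *in state* $(R,\sigma)$ if

$$
x_k=\sigma(-\sqrt R/\mu,\ \bar z_0),\qquad g_k=-\sigma(\sqrt R,\ \bar v_0),\qquad D_k=T_R.
$$

We seek four steps that lead from state $(R,\sigma)$ to a state $(bR,\chi\sigma)$, in the form

$$
D_{k+i}=T_RE_i,\qquad g_{k+i}=-\sigma T_R^{1/2}E_iu_i,\qquad s_{k+i}=\alpha_i\sigma T_R^{-1/2}u_i. \tag{9}
$$

Here and below, $\alpha_i$ denotes the steplength at position $i$ of the cycle. Write $u_i=(a_i,v_i)$, and let $b_i$ be the first entry of $e_i$. We impose

$$
e_0=\mathbf 1,\quad u_0=\bar u_0,\quad e_4=(b,1,1,1),\quad \chi:=\sqrt b\,a_4,\quad v_4:=\chi\bar v_0.
$$

For $i=0,\dots,3$, we define recursively

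$$
\alpha_i=\begin{cases}1&\text{for unit steps},\\[2pt] \dfrac{u_i^TE_iu_i}{u_i^TE_{i+1}u_i}&\text{for an exact linesearch},\end{cases}
\qquad b_{i+1}a_{i+1}=(b_i-m\alpha_i)a_i. \tag{10}
$$

When $m=\mu/R$, the last relation says that the first component of the gradient remains equal to $\mu t$, as (7) requires. The remaining conditions are

$$
\alpha_iu_i^TE_{i+1}u_i=u_i^T(E_iu_i-E_{i+1}u_{i+1})\quad(0\le i\le3),\qquad \bar z_0+\sum_{i=0}^3\alpha_iv_i=\chi\bar z_0. \tag{11}
$$

The first four are the weak secant equations. The last ensures that iteration $k+4$ is in state $(bR,\chi\sigma)$. With the second choice of $\alpha_i$, (11) gives $u_i^TE_{i+1}u_{i+1}=0$, which is the exact linesearch condition $g_{k+i+1}^Ts_{k+i}=0$.

We first treat $\omega:=(e_1,e_2,e_3,b,m)$ as a free parameter near $\bar\omega:=(\mathbf 1,\mathbf 1,\mathbf 1,1,0)$. Neither $R$ nor $\Psi$ appears in (10)–(11).

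**Lemma 2.** *On a closed ball about $\bar\omega$, there are $C^\infty$ functions $u_i(\omega)$, $\alpha_i(\omega)$ and $\chi(\omega)$ that satisfy (10)–(11) and equal $\bar u_i$, $1$ and $1$ at $\bar\omega$. On that ball, $u_0^2,\dots,u_3^2$ are linearly independent.*

*Proof.* By (10), the $a_i$, the $\alpha_i$ and $\chi$ are smooth functions of $(v_1,v_2,v_3,\omega)$, and they all equal $1$ when $\omega=\bar\omega$. At $\omega=\bar\omega$, (11) therefore reduces to

$$
1+v_i^Tv_{i+1}=0\quad(0\le i\le3),\qquad v_0+v_1+v_2+v_3=0,
$$

where $v_0=v_4=\bar v_0$. The $\bar v_i$ solve these seven equations. We show that the Jacobian with respect to $(v_1,v_2,v_3)$ has rank seven there.

A left null vector $(\ell_0,\dots,\ell_3,w)$ satisfies

$$
-w=\ell_0\bar v_0+\ell_1\bar v_2=\ell_1\bar v_1+\ell_2\bar v_3=\ell_2\bar v_2+\ell_3\bar v_0.
$$

Thus $w$ lies in both $\operatorname{span}(q_0,q_1)$ and $\operatorname{span}(q_0,q_2)$, so it is a multiple of $q_0$. This forces all $\ell_i$ to be equal. Then $-w=2\ell_0q_0=-2\ell_0q_0$, and the null vector is zero.

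The implicit function theorem yields the functions. The last claim follows from Lemma 1 after shrinking the ball. ∎

By (4), the update produces the matrices in (9) if there are scalars $\lambda_i$ such that

$$
\nabla_1\Psi(T_Re_{i+1},T_Re_i)=\lambda_iT_R^{-1}u_i(\omega)^2\qquad(0\le i\le3). \tag{12}
$$

**Definition 3.** Let $\mu>0$, and let $\nu>0$ be smaller than the radius in Lemma 2. A *$\nu$-family of cycles* is a $C^1$ map $R\mapsto\omega(R)$ on $[1,\infty)$ that satisfies (12) and

$$
m(R)=\mu/R,\qquad b(R)>1,\qquad\|\omega(R)-\bar\omega\|+R\|\omega'(R)\|\le\nu. \tag{13}
$$

### 4.2 From cycles to an objective function

**Proposition 3.** *For each $\zeta\in(0,1)$, there are $\delta$, $\nu$ and $L_0$, depending only on $\zeta$, with the following property. Given a $\nu$-family and $\sigma_0>0$, set $R_0=1$ and $R_{j+1}=b(R_j)R_j$. There is a $\mu$-strongly convex function (7), with $L_0$-Lipschitz gradient and minimum $f(0)=0$, on which iteration (2) started at $x_0=\sigma_0(-1/\mu,\bar z_0)$ satisfies the following for all $k$, with $j=\lfloor k/4\rfloor$:*

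*(i) $\frac12T_{R_j}\preceq D_k\preceq2T_{R_j}$, where $R_j\to\infty$, and the $z$-component of $x_k$ tends to zero;*

*(ii) $\|s_k\|\le2\sigma_0$, $\ |g_{k+1}^Ts_k|\le\zeta|g_k^Ts_k|$, and*

$$
\left|\frac{f(x_k)-f(x_{k+1})}{-\frac12g_k^Ts_k}-1\right|\le\zeta;
$$

*(iii) $f(x_0)\le\sigma_0^2/\mu$ and $\exp(-8\mu/R_j)\le t_{k+1}/t_k\le1$.*

*Proof.* Set $\delta=\sqrt\zeta/4$ and $c=\delta^2/20$. The constants in $O(\nu)$ below depend only on $\delta$, and we take $\nu\le c$ sufficiently small. By (13), $\mu\le\nu$.

*Step 1: the trajectory.* Let $\omega_j=\omega(R_j)$ and $\sigma_{j+1}=\chi(\omega_j)\sigma_j$. Concatenate the cycles (9) that start from the states $(R_j,\sigma_j)$. Because $b(\cdot)$ is continuous and exceeds $1$, the increasing sequence $R_j$ has no finite limit. By (10),

$$
0<\chi=b^{-1/2}\prod_{i=0}^3(1-m\alpha_i/b_i)\le b^{-1/2}.
$$

Hence $\sigma_j$ decreases strictly and $\sigma_j\le\sigma_0R_j^{-1/2}\to0$. Together with (13), this bound on $\chi$ also gives

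$$
\|\omega_{j+1}-\omega_j\|\le\nu\log b(R_j)\le2\nu\log\frac{\sigma_j}{\sigma_{j+1}}\le2\nu\,\frac{\sigma_j-\sigma_{j+1}}{\sigma_{j+1}}. \tag{14}
$$

*Step 2: four curves.* For $0\le i\le3$, the $z$-components of $x_{4j+i}$ and $g_{4j+i}$ are $\sigma_jZ_i(\omega_j)$ and $\sigma_jP_i(\omega_j)$. Here $Z_i$ and $P_i$ are smooth, $Z_i(\bar\omega)=\bar z_i$ and $P_i(\bar\omega)=-\bar v_i$.

Let $z_i(\sigma)$ and $p_i(\sigma)$ take those values at $\sigma=\sigma_j$, be affine between consecutive $\sigma_j$, and vanish at $0$. On $(\sigma_{j+1},\sigma_j)$,

$$
z_i'=Z_i(\omega_j)+\frac{\sigma_{j+1}}{\sigma_j-\sigma_{j+1}}\big(Z_i(\omega_j)-Z_i(\omega_{j+1})\big),
$$

and similarly for $p_i'$. By (14), the curves are Lipschitz on $[0,\sigma_0]$, and almost everywhere

$$
z_i'=\bar z_i+O(\nu),\qquad p_i'=-\bar v_i+O(\nu). \tag{15}
$$

We assign function values by integration. By (8) and (15),

$$
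\phi_i(\sigma):=\int_0^\sigma p_i(\theta)^Tz_i'(\theta)\,d\theta=\sigma^2\big(\tfrac14\|\bar v_i\|^2+O(\nu)\big). \tag{16}
$$

*Step 3: interpolation.* Take indices $i,l$ and $\sigma,\hat\sigma\in[0,\sigma_0]$. Put

$$
Z=z_l(\hat\sigma)-z_i(\sigma),\qquad P=p_l(\hat\sigma)-p_i(\sigma),\qquad B=\phi_l(\hat\sigma)-\phi_i(\sigma)-p_i(\sigma)^TZ.
$$

Note that $\|\bar z_i\|^2+\|\bar v_i\|^2<1.6$ for every $i$. If $l=i$, then $\|Z\|^2+\|P\|^2\le2(\hat\sigma-\sigma)^2$, and

$$
B=\int_\sigma^{\hat\sigma}(p_i(\theta)-p_i(\sigma))^Tz_i'(\theta)\,d\theta=(\hat\sigma-\sigma)^2\big(\tfrac14\|\bar v_i\|^2+O(\nu)\big)\ge\tfrac15(\hat\sigma-\sigma)^2.
$$

If $l\ne i$, then $\|Z\|^2+\|P\|^2\le4(\sigma^2+\hat\sigma^2)$, and (8) gives

$$
B=\tfrac14\hat\sigma^2\|\bar v_l\|^2+\tfrac14\sigma^2\|\bar v_i\|^2+\sigma\hat\sigma\,\bar v_i^T\bar z_l+O(\nu)(\sigma^2+\hat\sigma^2)\ge\tfrac15\delta^2(\sigma^2+\hat\sigma^2).
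$$

In both cases,

$$
B\ge c(\|Z\|^2+\|P\|^2). \tag{17}
$$

If $Z=0$, then (17) and its counterpart with the two points exchanged show that the assigned gradients and values agree. The data are thus well defined on the union of the curves.

Subtract the values and gradients of $\frac c2\|z\|^2$ from the data. This replaces $P$ by $P-cZ$, and $B$ by

$$
B-\tfrac c2\|Z\|^2\ge\tfrac c2\|Z\|^2+c\|P\|^2\ge\tfrac c2\|P-cZ\|^2.
$$

Apply Proposition 1 with $M=1/c$ and add $\frac c2\|z\|^2$ back. We obtain a $c$-strongly convex $\phi$ that matches the data and whose gradient is Lipschitz with constant $L_0:=c+1/c$. In particular, $\phi(0)=0$ and $\nabla\phi(0)=0$.

The function (7) now has the prescribed gradient at every $x_k$. By (9)–(12) and induction, iteration (2) generates the prescribed trajectory.

*Step 4: estimates.* Claim (i) and the bound on $\|s_k\|$ follow from (9) and Step 1. For $k=4j+i$, (9) and $\bar u_i^T\bar u_{i+1}=0$ give

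$$
-g_k^Ts_k=\sigma_j^2(1+\|\bar v_i\|^2+O(\nu)),\qquad g_{k+1}^Ts_k=\sigma_j^2O(\nu).
$$

The term $\frac12\mu t^2$ decreases by $\frac12\sigma_j^2\alpha_ia_i(b_ia_i+b_{i+1}a_{i+1})=\sigma_j^2(1+O(\nu))$. With (16) and $\chi=1+O(\nu)$, we obtain

$$
f(x_k)-f(x_{k+1})=\sigma_j^2\big(1+\tfrac14\|\bar v_i\|^2-\tfrac14\|\bar v_{i+1}\|^2+O(\nu)\big).
$$

The ratio in (ii) therefore differs from $1$ by at most $\frac54\delta^2+O(\nu)\le\zeta$.

Finally, $f(x_0)=\sigma_0^2/(2\mu)+\phi_0(\sigma_0)\le\sigma_0^2/\mu$, and

$$
t_{k+1}/t_k=1-\frac{\mu\alpha_i}{b_iR_j}\in[1-4\mu/R_j,\ 1].
$$

Since $\mu\le1/8$, (iii) follows. ∎

Claim (ii) shows that the usual globalization strategies never intervene. Unit steps satisfy the strong Wolfe conditions for any given Armijo constant below $1/2$ and any positive curvature constant, provided $\zeta$ is small. If $\zeta\le1-\eta_2$ and $2\sigma_0\le\Delta_0$, every unit step lies in the trust region and has $\rho_k\ge\eta_2$. Algorithm 1 then generates the same iterates.

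### 4.3 Main results

**Theorem 1.** *For every least-change update in dimension four, and for each of the two steplength rules, there are a strongly convex $f$ with Lipschitz gradient and a starting point such that iteration (2) satisfies $D_k\succeq\frac12I$,*

$$
\|D_k\|\to\infty\qquad\text{and}\qquad\big(f(x_k)-\min f\big)^{1/k}\to1.
$$

*The same holds for Algorithm 1 with any parameters, and for any Armijo or Wolfe linesearch that tries the unit step first and has Armijo constant below $1/2$.*

*Proof.* Fix $\zeta$, take $\nu$ from Proposition 3, and let $0<\mu\le\nu/3$. We construct a $\nu$-family.

Set $m=\mu/R$, and regard (12) as sixteen equations in the sixteen unknowns $(e_1,e_2,e_3,\lambda_0,\dots,\lambda_3)$, with parameters $(R,b)$. When $b=1$, they are solved by $e_i=\mathbf 1$ and $\lambda_i=0$. Let $H_R=\nabla_1^2\Psi(T_R\mathbf 1,T_R\mathbf 1)\succ0$. A vector in the kernel of the Jacobian at that solution satisfies

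$$
H_RT_R(\dot e_{i+1}-\dot e_i)=\dot\lambda_iT_R^{-1}u_i^2\quad(0\le i\le3),\qquad\dot e_0=\dot e_4=0.
$$

Summing over $i$ gives $\sum_i\dot\lambda_iu_i^2=0$. By Lemma 2, all $\dot\lambda_i$ vanish, and then so do all $\dot e_i$.

The Jacobian is thus nonsingular for every $R\ge1$. By local uniqueness, the solutions given by the implicit function theorem patch together into a smooth solution $\omega(R,b)$ on a neighborhood of $[1,\infty)\times\{1\}$.

Along $b=1$, the left side of the last inequality in (13) equals $2\mu/R\le2\nu/3$. Hence, on each interval $[l,l+1]$, the map $R\mapsto\omega(R,b(R))$ is defined and satisfies that inequality whenever $b(\cdot)-1$ is small enough in the $C^1$ norm on that interval. To meet all these conditions, take a smooth, locally finite partition of unity with compact supports, and let $b(\cdot)-1$ be a combination of its members with sufficiently small positive coefficients. This gives a $\nu$-family.

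Proposition 3 now yields $\|D_k\|\to\infty$ and $t_{k+1}/t_k\to1$. Since $\frac12\mu t_k^2\le f(x_k)\le f(x_0)$, we obtain $f(x_k)^{1/k}\to1$. The last assertion follows from the remarks after Proposition 3. ∎

The choice $D_0=I$ is immaterial in Theorem 1, because a diagonal change of variables maps measures of change to measures of change. For measures of degree $r$, the growth can be made explicit and uniform in $\mu$.

**Theorem 2.** *Let the measure of change have degree $r$, and let $\zeta\in(0,1)$. There are $\tau,C>0$ such that, for all $\mu\in(0,\tau]$ and $\sigma_0>0$, the conclusions of Proposition 3 hold with*

$$
R_{j+1}=R_j\big(1+\tau R_j^{-\max(r,0)}\big). \tag{18}
$$

*Consequently:*

*(i) if $r>0$, then $\|D_k\|=\Theta((1+k)^{1/r})$ and $|t_k|\ge|t_0|\exp(-C\mu\Sigma_r(k))$;*

*(ii) if $r<1$, then $x_k$ converges to a nonstationary point $(t_\infty,0)$ with $|t_\infty|\ge|t_0|\exp(-C\mu)$.*

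*Proof.* By homogeneity, (12) is equivalent to

$$
\nabla_1\Psi(e_{i+1},e_i)=\lambda_iT_R^{-r}u_i^2. \tag{19}
$$

Since $\psi'(1)=0$ and $\psi''(1)=1$, we may write $\nabla_1\Psi(e',e)=W(e',e)(e'-e)$, where $W$ is smooth and diagonal, and $W(\mathbf 1,\mathbf 1)=I$.

Introduce parameters $\theta=(\theta_1,\theta_2,m)$ and the matrix $\Lambda=\operatorname{diag}(\theta_1,\theta_2,\theta_2,\theta_2)$. Substitute

$$
e_i=\mathbf 1+\Lambda w_i,\qquad w_0=0,\qquad w_4=(1,0,0,0),
$$

so that $b=1+\theta_1$. Consider the system

$$
W(e_{i+1},e_i)(w_{i+1}-w_i)=\ell_i\,u_i(\omega)^2\qquad(0\le i\le3) \tag{20}
$$

in the unknowns $(w_1,w_2,w_3,\ell_0,\dots,\ell_3)$. At $\theta=0$, it is the square linear system $w_{i+1}-w_i=\ell_i\bar u_i^2$. Summation and Lemma 1 show that this system is nonsingular. Thus (20) has a smooth solution for $\theta$ near $0$, and the resulting $\omega$ is a smooth function of $\theta$ that equals $\bar\omega$ at $0$.

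Now choose

$$
\theta(R)=\big(\tau R^{-\max(r,0)},\ \tau R^{\min(r,0)},\ \mu/R\big).
$$

Then $\Lambda=\theta_2T_R^{-r}$. Multiplying (20) by $\Lambda$, which commutes with $W$, gives (19) with $\lambda_i=\theta_2\ell_i$. For $R\ge1$ and $\mu\le\tau$, we have $\|\theta(R)\|+R\|\theta'(R)\|=O(\tau)$ uniformly. For small $\tau$, we therefore have a $\nu$-family that satisfies (18).

If $r>0$, (18) shows that $R_{j+1}^r-R_j^r$ lies between two positive constants, so $R_j=\Theta((1+j)^{1/r})$. If $r\le0$, then $R_j=(1+\tau)^j$. In particular, $\sum_j1/R_j<\infty$ when $r<1$. Both claims follow from parts (i) and (iii) of Proposition 3. ∎

Theorem 2 extends to every $n\ge4$: add half the square of each extra variable to $f$, and start those variables at zero. Neither they nor their diagonal entries ever change.

## 5 Complexity of the indefinite proximal gradient method

### 5.1 Sharp bounds

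Fix the parameters of Algorithm 1, $n\ge4$, and $L\ge L_0$, where $L_0$ corresponds to $\zeta=1-\eta_2$. Write $G_k=F(x_k)-\inf F$. We consider three classes of problems (1), all normalized by $G_0\le1$.

| Class | Further assumptions | Target | $N$ |
|---|---|---|---|
| Nonconvex | None | $\xi(x_k)\le\epsilon$ | $\epsilon^{-2}$ |
| Convex | $f$ convex; the initial level set is within $\ell_\infty$ distance $1$ of a minimizer | $G_k\le\epsilon$ | $\epsilon^{-1}$ |
| Strongly convex | $h=0$; $f$ is $\mu$-strongly convex, $\mu\le1$ | $G_k\le\epsilon$ | $\mu^{-1}\log\epsilon^{-1}$ |

Let $K$ be the supremum, over a class, of the number of successful iterations needed to meet the target. Each successful iteration costs one gradient evaluation.

**Lemma 3.** *Let $M_k=n(1+L+\max_{l\le k}\|D_l\|)$. In each class, $\sum1/M_k=O(N)$, where the sum is over the successful iterations that precede the first iterate meeting the target.*

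*Proof.* Let $\pi_k=\min\{1,\xi(x_0),\dots,\xi(x_k)\}$. Scale a step that attains $\xi(x_k)$ by $\min(\Delta_k,\pi_k/M_k)\le1$. Convexity of $h$ gives

$$
\mathrm{pred}_k\ge\tfrac12\pi_k\min(\Delta_k,\pi_k/M_k).
$$

The actual and predicted decreases differ by at most $\frac12M_k\Delta_k^2$. Hence $\rho_k\ge\eta_2$ whenever $\Delta_k\le(1-\eta_2)\pi_k/M_k$.

The sequence $\pi_k/M_k$ is nonincreasing and at most $1$. Induction therefore gives $\Delta_k\ge c_0\pi_k/M_k$, with $c_0=\min(\Delta_0,\gamma_1(1-\eta_2))$. On a successful iteration,

$$
G_k-G_{k+1}\ge c_1\pi_k^2/M_k,\qquad c_1=\tfrac12\eta_1c_0.
$$

We apply this inequality to each class.

- In the nonconvex class, $\pi_k\ge\epsilon$, so $G_k-G_{k+1}\ge c_1\epsilon^2/M_k$.
- In the convex class, the step to the minimizer shows that $\xi(x_l)\ge G_l$. Thus $\pi_k\ge G_k$ and $G_{k+1}^{-1}-G_k^{-1}\ge c_1/M_k$.
- In the strongly convex class, $\xi(x_l)^2\ge2\mu G_l$. Thus $\pi_k^2\ge\mu G_k$ and $\log(G_k/G_{k+1})\ge c_1\mu/M_k$.

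Sum over the successful iterations after which the target is still unmet. The final iteration, if there is one, adds at most $1$ to $\sum1/M_k$. ∎

**Theorem 3.** *In each of the three classes, for all sufficiently small $\epsilon$ (and $\mu$, in the third class):*

*(i) the spectral update has $K=O(N)$;*

*(ii) $\mathrm Q_r$ with $1<r\le2$ has $K=\Theta(N^{r/(r-1)})$;*

*(iii) $\mathrm Q_1$ has $K=\exp(\Theta(N))$;*

*(iv) every least-change update of degree $r<1$ has $K=\infty$.*

*The constants do not depend on $\epsilon$ or $\mu$.*

*Proof.* Claim (i) follows from Proposition 2 and Lemma 3. For $\mathrm Q_r$, the $l$th successful iteration has $M_k=O(l^{1/r})$, so Lemma 3 gives $\Sigma_r(K)=O(N)$. Now $\Sigma_r(K)=\Theta(K^{1-1/r})$ for $r>1$, and $\Sigma_1(K)=\log K+O(1)$. This proves the upper bounds.

For the lower bounds, use Theorem 2 with unit steps and $\zeta=1-\eta_2$. Recall that $|t_0|=\sigma_0/\mu$, $G_0\le\sigma_0^2/\mu$, $\xi(x_k)\ge\mu|t_k|$ and $G_k\ge\frac12\mu t_k^2$.

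- In the nonconvex class, take $\sigma_0=2\epsilon$ and $\mu=4\epsilon^2$. The target requires $|t_k/t_0|\le1/2$.
- In the convex class, take $\mu=32\epsilon$ and $\sigma_0=\mu/2$. Then $G_0\le\mu/4$, so strong convexity places the initial level set in the unit ball. The target again requires $|t_k/t_0|\le1/2$.
- In the strongly convex class, take $\sigma_0=\sqrt\mu$. The target requires $|t_k/t_0|\le\sqrt{2\epsilon}$.

For small $\epsilon$ and $\mu$, we have $G_0\le1$, $\mu\le\tau$ and $2\sigma_0\le\Delta_0$. Algorithm 1 thus follows the constructed trajectory, and every iteration is successful.

By Theorem 2(i), meeting the target at iteration $k$ requires $\Sigma_r(k)=\Omega(N)$, which proves (ii) and (iii). If $r<1$ and $\mu$ is small, Theorem 2(ii) gives $|t_k/t_0|>1/2$ for all $k$, which proves (iv). ∎

### 5.2 Andrei's update

Andrei's update is slow for a simpler reason. It subtracts one from the entry of every variable that does not move. A variable held at zero by the regularizer thus acquires growing negative curvature, which shrinks the trust region.

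**Theorem 4.** *Let $\lambda>0$ and $0<\mu\le1$. Apply Algorithm 1 with Andrei's update, starting from the origin of $\mathbb R^2$, to*

$$
f(t,z)=\tfrac12\mu(t-2\lambda/\mu)^2+\tfrac12z^2,\qquad h(t,z)=\lambda(|t|+|z|).
$$

*The solution is $(\lambda/\mu,0)$, but after $J\ge2$ successful iterations,*

$$
t\le(1+\gamma_4)\Delta_0+2\lambda(1+\log J). \tag{21}
$$

*In the nonconvex class, Andrei's update has $K=\exp(\Theta(\epsilon^{-2}))$.*

*Proof.* We claim that after $j$ successful iterations, $z=0$, $0\le t\le\lambda/\mu$ and $D=\operatorname{diag}(a,1-j)$, where $a=1$ if $j=0$ and $a=\mu$ otherwise. This holds for $j=0$. Suppose that it holds for $j$ and that the solution has not been reached.

The first component of the step is $\min(\Delta,(\lambda-\mu t)/a)>0$. It keeps $t\le\lambda/\mu$ and lowers $F$ by at most $\lambda\Delta$.

The second component minimizes $\frac12(1-j)s^2+\lambda|s|$ on $[-\Delta,\Delta]$, so it is $0$ or $\pm\Delta$. In the latter case it raises $F$ by $\lambda\Delta+\frac12\Delta^2$, and the step is rejected. The next successful step therefore has second component zero. Andrei's formula then gives $D^+=\operatorname{diag}(\mu,-j)$, which proves the claim.

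For $j\ge2$, zero minimizes the second subproblem only if $\Delta\le2\lambda/(j-1)$. The first two successful steps have lengths at most $\Delta_0$ and $\gamma_4\Delta_0$. Summation gives (21).

Now take $\lambda=2\epsilon$ and $\mu=2\epsilon^2$, so that $G_0=1$. Any extra variables may be fixed by bounds. Since $\xi(t,0)\ge\lambda-\mu t$, the target requires $t\ge1/(2\epsilon)$. By (21), $\log J\ge\frac18\epsilon^{-2}-O(\epsilon^{-1})$. The matching upper bound follows from Proposition 2 and Lemma 3. ∎

For example, take $\lambda=\Delta_0=1$, $\gamma_4=3$ and $\mu=1/200$. Covering half the distance to the solution then takes more than $10^{20}$ iterations.

### 5.3 A variant with bounded approximations

Our examples suggest lowering *all* entries when the model overestimates the curvature. This is selective sizing, which goes back to Oren and Luenberger (1974) and Contreras and Tapia (1993). Leong et al. (2012) use such a scaling to keep diagonal updates positive definite. Consider the rule

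$$
d^+=\begin{cases}\text{the PSB update (5)}&\text{if }s^Ty\ge s^TDs,\\ (s^Ty/s^TDs)\,d&\text{if }0<s^Ty<s^TDs,\\ (s^Ty/s^Ts)\,\mathbf 1&\text{otherwise}.\end{cases} \tag{22}
$$

It satisfies the weak secant equation, allows negative entries, and has no parameters.

**Proposition 4.** *With update (22), $\|d_k-L\mathbf 1\|\le\max(\|d_0-L\mathbf 1\|,\,2\sqrt nL)$ for all $k$. Hence $K=O(N)$ in all three classes.*

*Proof.* In the first case of (22), $d^+$ is the projection of $d$ onto the halfspace $\{e:e^Ts^2\ge s^Ty\}$. That halfspace contains $L\mathbf 1$, so the distance to $L\mathbf 1$ does not increase.

In the second case, $d^+$ lies on the segment $[0,d]$, so $\|d^+-L\mathbf 1\|\le\max(\|d-L\mathbf 1\|,\sqrt nL)$. In the third, $\|d^+-L\mathbf 1\|\le2\sqrt nL$. Induction and Lemma 3 conclude the proof. ∎

## 6 Discussion and future work

Boundedness of least-change diagonal approximations does not follow from strong convexity and Lipschitz continuity of the gradient. It must be enforced. Safeguards that only preserve positive definiteness do not help, because $D_k\succeq\frac12I$ throughout Section 4. Truncation at a level $d_{\max}$ takes effect only once $\|D_k\|$ has reached that level.

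In the nonconvex class, the three updates tested by Leconte and Orban (2023a) have complexities $O(\epsilon^{-2})$, $\Theta(\epsilon^{-4})$ and $\exp(\Theta(\epsilon^{-2}))$. This order agrees with their standalone results on basis pursuit, matrix factorization and classification, though not on their five-variable inverse problem. Our results concern the worst case, and do not establish that the same mechanisms are active in those experiments.

Three questions remain open. First, the functions of Section 4 need not be twice differentiable, and we do not know whether Theorem 1 holds for quadratics. Second, we have not shown that the trajectories persist under perturbation of the starting point. Third, the variant TRDH also limits each step to $\beta$ times the length of a proximal gradient step. On the trajectories of Section 4, that limit becomes active when $\|D_k\|$ is of order $\beta^2$, so the sharp complexity of TRDH for fixed $\beta$ requires another construction.
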